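\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ptr}{P^{\mathrm{tr}}}
\newcommand{\Pcl}{P^{\mathrm{cl}}}

\title{How much more space does planted clique recovery need than detection?\\ A sharp answer for streaming algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clique of size $k\ge C\sqrt n$ planted in $\G(n,\frac12)$ can be detected with $O(\log n)$ bits of space. Mardia showed that it can be recovered in almost the same space by rereading the input many times, and asked whether the two problems have the same space complexity. We prove, unconditionally, that for streaming algorithms their space complexities are exponentially far apart.

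Let each vertex arrive with its edges to the earlier vertices. Write $k=\gamma\sqrt{n\ln n}$, where $\gamma$ may depend on $n$, and put $\alpha(\gamma)=\frac12(1+\gamma)(1-3\gamma)$.
\begin{enumerate}
\item A $p$-pass, $s$-bit algorithm that finds even one clique vertex with constant probability needs $ps\ge n^{\alpha(\gamma)-o(1)}$. At $k=C\sqrt n$ this is $n^{1/2-o(1)}$.
\item If $\sqrt{5n\ln\ln n}\le k=O(\sqrt{n\ln n})$, then two passes and $(1+n^{\alpha(\gamma)})\,\mathrm{polylog}(n)$ bits recover the whole clique.
\end{enumerate}
So recovery with polylogarithmic space and passes has a sharp threshold at $k=\frac13\sqrt{n\ln n}$, while detection is possible from $k=C\sqrt n$ on. The lower bound also holds when the algorithm chooses adaptively which vertex to read next.
\end{abstract}

\section{Introduction}

Choose $k$ vertices of an Erd\H{o}s--R\'enyi graph $\G(n,\frac12)$ at random and make them a clique. The \emph{detection} problem is to tell this graph from one with no planted clique. The \emph{recovery} problem is to find the clique. As far as running time is concerned, the two appear to be equally hard. Both have polynomial time algorithms when $k=\Omega(\sqrt n)$ \cite{AKS}, and neither is believed to have one for polynomially smaller $k$.

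Mardia \cite{Mar} asked whether they also need the same amount of space, and gave evidence that they do. The algorithm of \cite{Mar} recovers a clique of size $C\sqrt n$ with $O(\log^* n\cdot\log n)$ bits. It needs only $O(\log n)$ bits once $k/\sqrt n$ exceeds any fixed iterate of the logarithm. It saves space by recomputing whatever it cannot store, so it reads its input over and over. The detection algorithm reads the input once. This leads to the following question.

\begin{quote}
\textit{How much space does planted clique recovery need if the algorithm cannot reread the graph for free?}
\end{quote}

The standard setting for such a question is multi-pass streaming. We use vertex-arrival streams, in which vertex $j$ arrives together with its \emph{row}, the list of its edges to $1,\dots,j-1$. Lower bounds for this order also hold for edge streams in worst-case order.

\textbf{Detection:}

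Planting raises the expected number of edges by $\Theta(k^2)$, and the standard deviation of that number is $O(n)$. One pass and one counter therefore detect the clique with error probability $O(n^2/k^4)$.

\textbf{Recovery:}

Write $k=\gamma\sqrt{n\ln n}$ and
\[
\alpha(\gamma):=\frac{(1+\gamma)(1-3\gamma)}{2}=\frac12-\gamma-\frac{3\gamma^2}{2}.
\]
Here is our main result. The formal statements are Theorem~\ref{thm:lower} in Section~\ref{sec:lower} and Theorem~\ref{thm:upper} in Section~\ref{sec:alg}.

\begin{quote}
If a $p$-pass, $s$-bit algorithm has $ps\le n^{\alpha(\gamma)-\epsilon}$, its final memory state is asymptotically independent of the location of the clique. On the other hand, for $\sqrt{5n\ln\ln n}\le k=O(\sqrt{n\ln n})$, two passes and $(1+n^{\alpha(\gamma)})\,\mathrm{polylog}(n)$ bits recover the clique exactly.
\end{quote}

For the least value of $ps$ that allows recovery, this gives the following picture.
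\begin{enumerate}
\item If $k=C\sqrt n$, it is at least $n^{1/2-o(1)}$, however large the constant $C$ is.
\item If $\sqrt{5n\ln\ln n}\le k=o(\sqrt{n\ln n})$, it is $n^{1/2+o(1)}$.
\item If $\gamma\in(0,\frac13)$ is constant, it is $n^{\alpha(\gamma)+o(1)}$.
\item If $\gamma\ge\frac13$ is constant, it is polylogarithmic. For $\gamma>\frac13$, one pass and $O(\log n)$ bits find a clique vertex.
\end{enumerate}

Planted clique thus has a detection-recovery gap in the streaming model, and proving it takes no hardness assumption.

The lower bound also says something about the random access model of \cite{Mar}, because it allows the rows to be visited in any adaptive order. At $k=C\sqrt n$, a logspace recovery algorithm must leave and re-enter some row $n^{1/2-o(1)}$ times. We do not decide whether such an algorithm exists. Proving that none does would separate $\mathsf{L}$ from $\mathsf{P}$.

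\textbf{Open Problems:} At $k=C\sqrt n$, an algorithm can store the graph on the first $O(\sqrt n\log n)$ vertices and search it exhaustively, as in \cite{RS}. This takes $O(n\log^2n)$ bits. Is the correct exponent there $\frac12$ or $1$? Also, our proof uses that each edge lies in one row only. Does the lower bound persist if each edge is shown at both of its endpoints?

\subsection{Related Work}

\textbf{Space and Communication Lower Bounds:} Rashtchian, Woodruff, Ye and Zhu \cite{RWYZ} show that planted clique detection in adversarially ordered edge streams needs $ps=\widetilde\Omega(n^2/k^4)$. Garg, Hastings, Pabbaraju and Sharan \cite{GHPS} prove the same bound for a planted biclique whose rows arrive one at a time. They prove a stronger one when an adversary may delete edges. Chen and Grossman \cite{CG} prove a detection lower bound for directed planted clique in the broadcast congested clique when $k\le n^{1/4-\epsilon}$. For purely random inputs, no detection lower bound can apply to $k\ge C\sqrt n$.

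The closest result on recovery is in \cite[Section 6.1]{RWYZ}. It shows that finding the \emph{last} vertex of a planted biclique, given all the others, takes $\Omega(n)$ bits of communication. Our bound concerns the \emph{first} vertex. In a vertex-arrival stream the last vertices of a clique are easy to find (Lemma~\ref{lem:completion}).

\textbf{Recovery Algorithms:} Ku\v{c}era \cite{Kuc} recovers the clique from the degrees when $k\ge C\sqrt{n\log n}$. Smaller cliques can be found by counting edges to vertices of high degree and iterating \cite{DGP,DM,Mar}. One such filtering step is enough when $k=\omega(\sqrt{n\log\log n})$ \cite{MAC}. Our algorithm uses this filter. The new part is the schedule that decides which vertices are tested and for how long.

\textbf{Proof Methods:} Strong data processing inequalities, applied after truncating likelihood ratios, are an established route to communication and memory bounds \cite{BGMNW,GHPS}. Our Lemma~\ref{lem:thin} is a hypercontractive inequality for an adapted sequence. Its proof follows the entropy approach to such inequalities \cite{AG,Nair}. We borrow the term \emph{quiet planting} from \cite{KZ}. There the planting is done in a random instance, while we do it in the transcript of a given algorithm.

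\subsection{Notation and Problem Definition}

\paragraph{Notation:} We write $\ln$ for the natural logarithm and $\log$ for the binary one. The symbol $\Ot$ hides powers of $\ln n$. Total variation distance is $\TV$, and $\KL$ is relative entropy in nats. Throughout,
\[
q:=k/n,\qquad \lambda:=k^2/n=\gamma^2\ln n .
\]

\begin{definition}[Planted clique distribution]
In $\G(n,\frac12,k)$, the clique $K$ is a uniformly random $k$-subset of $[n]$. Its indicator vector is $\sigma\in\{0,1\}^n$, and the law of $\sigma$ is $\pi$. Row $j$ is a vector $X_j\in\{\pm1\}^{j-1}$, with $X_j(i)=1$ meaning that $i$ and $j$ are adjacent. If $i,j\in K$ then $X_j(i)=1$. All other entries are independent uniform signs.
\end{definition}

\begin{definition}[Recovery]
An algorithm knows $n$ and $k$, and writes vertices on a write-only tape that does not count towards its space. It \emph{recovers the clique} if it writes exactly $K$. It \emph{finds a clique vertex} if the first vertex it writes is in $K$.
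\end{definition}

\subsection{Our Techniques}

\textbf{Where the exponent comes from:}

A standardized degree behaves like $N(0,1)$ outside the clique and like $N(\sqrt\lambda,1)$ inside it. The largest standardized degrees in the clique are about $(\gamma+1)\sqrt{\ln n}$. Call a vertex with such a degree a \emph{candidate}. There are about $n^{1-(1+\gamma)^2/2}$ candidates, and very few of them are in the clique. A candidate can be tested by counting its edges to later vertices of standardized degree at least $2\sqrt\lambda$. This test needs only about an $n^{-\gamma^2}$ fraction of the stream, after which its counter can be reused. The number of counters in use at one time is therefore about
\[
n^{1-(1+\gamma)^2/2-\gamma^2}=n^{\alpha(\gamma)}.
\]

\textbf{The obstacle to a lower bound:}

We regard the rows as players who pass the memory state around. The transcript of all states is far from its law under $\G(n,\frac12)$, since detection is easy. It is also far from independent of $K$, since each player can write its degree into the state. We must use that each player sees only a small part of the transcript.

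The natural argument is circular. If a player knows nothing about $K$, its messages should reveal only its own membership, and only weakly. If all messages are of this kind, a small part of the transcript should reveal nothing about $K$. An induction over time is delicate, because an algorithm that learns $O(\log n)$ clique vertices can learn all the rest.

\textbf{Quiet planting in the transcript:}

We avoid the circle by constructing a second joint law $P^*$ of the clique and the transcript. We first stop the likelihood ratio of a clique row if it ever grows much larger than its degree can explain. We then change the law of the \emph{non-clique} rows slightly. The change cancels the dependence of row $j$ on $\sigma_1,\dots,\sigma_{j-1}$ once $\sigma_j$ is averaged out.

Under $P^*$, the clique can be sampled from the transcript one vertex at a time, with small conditional probabilities. Equivalently, it is a random thinning of a much larger set whose law we know exactly. Thinning contracts information, so every short function of the transcript is almost independent of $K$ (Lemma~\ref{lem:quiet}).

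It remains to show that $P^*$ is close to the true law. The divergence between them is bounded by a sum of one term per row, and each term is an expectation \emph{under $P^*$}. Under $P^*$ we already know that a player's view is almost independent of $K$. Each term can then be estimated as if $K$ were drawn afresh (Lemma~\ref{lem:view}). The sum is small whenever $ps\le n^{\alpha(\gamma)-\epsilon}$.

\section{The Lower Bound}\label{sec:lower}

Section~\ref{sec:model} turns an algorithm into a protocol. Section~\ref{sec:row} studies one row. Section~\ref{sec:quiet} constructs $P^*$, and Section~\ref{sec:compare} compares it with the true law.

\subsection{Model of Computation}\label{sec:model}

\begin{definition}[Row-access algorithm]
A deterministic \emph{$(p,s)$ row-access algorithm} has a state in $\{0,1\}^s$ with a fixed initial value. Each state either halts or names a row $j$ to visit. In a visit, the next state and any output are arbitrary functions of the current state and $X_j$. No row is visited more than $p$ times. A randomized algorithm is a distribution over deterministic ones.
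\end{definition}

A $p$-pass streaming algorithm is a special case, after adding $O(\log(np))$ bits for its position in the stream. A random access algorithm is another. For it, a visit is a maximal run of consecutive queries to pairs with the same larger endpoint.

For the rest of this section, fix $\epsilon\in(0,\frac12)$, a clique size $k\ge2$, and a deterministic algorithm with $1\le ps\le n^{\alpha(\gamma)-\epsilon}$. In particular $\gamma<\frac13$. We take $n$ large in terms of $\epsilon$. All asymptotic bounds are uniform in $k$ and in the algorithm. Set
\begin{gather*}
\delta:=\epsilon/12,\qquad \Gamma:=n^\delta,\qquad b:=ps\lceil\ln^2n\rceil,\qquad L:=n^{\gamma^2},\qquad W:=n^{\gamma+\gamma^2/2+\delta},\\
B:=4\Gamma W,\qquad \theta:=2\Gamma qB,\qquad \eta:=(1+2\delta)\Gamma^2\theta .
\end{gather*}
We have $q=\Ot(n^{-1/2})$, $LW=n^{1/2-\alpha(\gamma)+\delta}$ and $\eta=O(\Gamma^4qW)$. Hence
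\begin{equation}\label{eq:budget}
q\le\theta\le\eta\qquad\text{and}\qquad \eta bL=\Ot(n^{-7\delta}).
\end{equation}

\textbf{A noisy protocol.} Player $j$ holds $X_j$. When the current state names row $j$, player $j$ computes the next state. It announces each bit of that state $\lceil\ln^2n\rceil$ times, flipping each copy independently with probability $\frac13$. The new current state is obtained by majority decoding. The protocol ends at a halting state, or when a row is named for the $(p+1)$-th time.

Each player sends at most $b$ bits. By Hoeffding's inequality, all decodings are correct except with probability $n^{-\omega(1)}$. In that case the protocol and the algorithm have the same final state.

Let $\tau$ be the sequence of all announced bits. The \emph{view} $V_j$ lists the current states at the starts of the visits to row $j$, together with the bits that player $j$ announced. It is a function of $\tau$ with at most $4^b$ values.

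For a function $f$ on $\{\pm1\}^{j-1}$, let $\mu(f)$ be its uniform average. Given a prefix of the transcript, let $r_j(x)$ be the probability that player $j$, holding $x$ and given the same states, would have announced the same bits so far. It is a product of at most $b$ factors, each $\frac13$ or $\frac23$. The view $V_j$ determines all the successive functions $r_j$. Define
\[
\langle f\rangle_j:=\mu(r_jf)/\mu(r_j).
\]
This is a process indexed by the prefixes of $\tau$. When no time is specified, a process stands for its final value.

Let $Q$ be the law of $\tau$ when the rows are independent and uniform. A \emph{$j$-martingale} is a martingale under $Q$ that changes only when player $j$ announces a bit. Linear combinations and stopped versions of $j$-martingales are $j$-martingales.

\begin{lemma}[Product structure]\label{lem:product}\
\begin{enumerate}
\item If the rows are independent with densities $f_j$ with respect to the uniform law, then $\tau$ has law $Q(\tau)\prod_j\langle f_j\rangle_j$.
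\item $\langle f\rangle_j$ is a $j$-martingale starting at $\mu(f)$. If $f\ge0$, it at most doubles in one step.
\item If $Y_j$ is a $j$-martingale for each $j$, then $\E_Q\prod_jY_j$ is the product of their initial values.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the rows, a prefix has probability $\prod_jr_j(X_j)$. This gives the first part. It also shows that, for uniform rows, $\langle f\rangle_j$ is the conditional expectation of $f(X_j)$ given the prefix. One announcement multiplies $r_j$ by a function with values in $[\frac13,\frac23]$, which gives the doubling bound. Finally, the prefix determines who speaks next. Only that player's factor in $\prod_jY_j$ moves, so the product is a martingale.
\end{proof}

\subsection{What one row says about the clique}\label{sec:row}

Define
\[
\phi_j^\sigma(x):=\prod_{i<j}(1+\sigma_ix_i),\qquad
\bar\phi_j(x):=\prod_{i<j}(1+qx_i),\qquad
D_j:=\{x:\bar\phi_j(x)\le W\}.
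\]
A clique row has density $\phi_j^\sigma$. Since $W\ge\Gamma L$,
\begin{equation}\label{eq:second}
\mu(\bar\phi_j^{\,2})=(1+q^2)^{j-1}\le L,\qquad \mu(\bar\phi_j\one_{D_j})\ge1-L/W\ge\tfrac12 .
\end{equation}

We modify clique rows in two ways. First we \emph{truncate}: a clique row that falls outside $D_j$ is replaced by a fresh uniform row. The resulting density is
$\psi_j^\sigma:=\phi_j^\sigma\one_{D_j}+\mu(\phi_j^\sigma\one_{D_j^c})$. Put
\[
a_j^\sigma:=\langle\psi_j^\sigma\rangle_j,\qquad w_j:=1+\langle\bar\phi_j\one_{D_j}\rangle_j\in[1,2W].
\]

Second we \emph{clip}. Let $\ell_j^\sigma$ be the process $a_j^\sigma$ stopped at the first time that $a_j^\sigma>\Gamma w_j$. If there is such a time, we say that row $j$ is clipped. This is defined for every $j$, whether or not $j\in K$. The process $\ell_j^\sigma$ is a $j$-martingale starting at $1$. It depends only on $\sigma_{<j}$ and $V_j$. By the doubling bound,
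\[
0\le\ell_j^\sigma\le B .
\]
Let $\bar\ell_j:=\sum_\sigma\pi(\sigma)\ell_j^\sigma$. This is also a $j$-martingale in $[0,B]$ starting at $1$.

In the next two lemmas the view is fixed and only $\sigma$ is random.

\begin{lemma}[Moments]\label{lem:moments}
Let $f:\{\pm1\}^{j-1}\to[0,1]$ satisfy $\mu(f\bar\phi_j)\ge3^{-b}/2$, and let $F(\sigma):=\mu(f\phi_j^\sigma)/\mu(f\bar\phi_j)$. If $\sigma$ is uniform among vectors of weight $k$, or among vectors of weight $k-1$, then
\[
\Pr(F>\Gamma)=n^{-\omega(1)}\qquad\text{and}\qquad\E\max(1,F)^2\le\Gamma^2 .
\]
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_n$ be independent signs of mean $q$, and let $U_i=\one[x_i=1]$. Obtain $\sigma_i$ by multiplying $U_i$ by an independent $\Bern(\frac{2q}{1+q})$ bit. Then the $\sigma_i$ are independent $\Bern(q)$ bits. Given $\sigma$, the vector $x_{<j}$ has density $\phi_j^\sigma$.

Let $E$ be an event that has probability $f(x_{<j})$ given $(x,\sigma)$. Then $\Pr(E)=\mu(f\bar\phi_j)$, and $F$ is the density of $\sigma$ given $E$. Fix $t\ge1$ and apply Lemma~\ref{lem:thin} with $A=2$ and $\vartheta=2q$. For large $n$ it gives
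\[
\E_{\sigma\sim\Bern(q)^{\otimes n}}F^{1+t}\le\exp(O_t(qb))\le2 .
\]

The weight of a $\Bern(q)^{\otimes n}$ vector has mode $k$. It equals $k$ with probability at least $\frac1{n+1}$, and $k-1$ with probability at least half of that. So $\E F^{1+t}\le4(n+1)$ under either law in the statement. Both claims follow, since $t$ is an arbitrary constant.
\end{proof}

\begin{lemma}[A fixed view]\label{lem:view}
Fix $j$ and a value of $V_j$. Let $\cC$ be the set of $\sigma$ for which row $j$ is clipped. Then
\[
\pi(\cC)=n^{-\omega(1)},\qquad \bar\ell_j\le2\Gamma w_j,\qquad \Var_\pi(\ell_j^\sigma)=O(\Gamma^2w_j^2\,qb).
\]
\end{lemma}
\begin{proof}
The view determines at most $b+1$ successive functions $r_j$. For each of them, \eqref{eq:second} shows that Lemma~\ref{lem:moments} applies to $f=r_j\one_{D_j}$. At the corresponding time,
\begin{equation}\label{eq:aF}
a_j^\sigma\le1+F(\sigma)\langle\bar\phi_j\one_{D_j}\rangle_j\le w_j\max(1,F(\sigma)).
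\end{equation}
Clipping therefore requires $F(\sigma)>\Gamma$ at some time, and a union bound gives the first claim. Outside $\cC$ we have $\ell_j^\sigma=a_j^\sigma\le\Gamma w_j$. Inside $\cC$ we have $\ell^\sigma_j\le B\le n$. This gives the second claim.

For the third, write $a_j^\sigma=\mu(g\phi_j^\sigma)$ with $g:=\frac{r_j}{\mu(r_j)}\one_{D_j}+\one_{D_j^c}$. Note that $\max g/\min g\le2^b$. We identify sets with their indicator vectors. For a set $J$ of size $k-1$ and a vertex $u\notin J$,
\[
a_j^{J\cup\{u\}}=a_j^J(1+\beta_u).
\]
Here $\beta_u$ is the mean of $x_u$ under the law with density proportional to $g\phi_j^J$, and $\beta_u=0$ if $u\ge j$. On the coordinates outside $J$, this law has density at most $2^b$ with respect to the uniform law. Subadditivity of entropy and Pinsker's inequality give $\sum_{u\notin J}\beta_u^2\le2b$.

Now apply Lemma~\ref{lem:poincare}, followed by \eqref{eq:aF} and Lemma~\ref{lem:moments} for weight $k-1$:
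\[
\Var_\pi(a_j^\sigma)\le\frac k2\,\E\big[(a_j^J)^2(\beta_u-\beta_{u'})^2\big]
\le\frac{4kb}{n-k+1}\,\E(a_j^J)^2=O(\Gamma^2w_j^2\,qb).
\]
Finally, $\ell_j^\sigma$ and $\E_\pi a_j^\sigma$ both lie in $[0,n]$. Hence
\[
\Var_\pi(\ell_j^\sigma)\le\E_\pi(\ell_j^\sigma-\E_\pi a_j^\sigma)^2\le\Var_\pi(a_j^\sigma)+n^2\pi(\cC).\qedhere
\]
\end{proof}

\subsection{Quiet planting}\label{sec:quiet}

Let
\[
q_j:=\pi(\sigma_j=1\mid\sigma_{<j})=\frac{k-\sum_{i<j}\sigma_i}{n-j+1}.
\]
Call the index $j$ \emph{regular} if $q_j\le\Gamma q$, and call $\sigma$ regular if all indices are. Under $\pi$, the sequence $(q_j)$ is a nonnegative martingale of mean $q$, and the numerator of $q_j$ is hypergeometric. Doob's maximal inequality and the hypergeometric variance give
\begin{equation}\label{eq:qj}
\pi(\sigma\text{ is not regular})\le1/\Gamma,\qquad\Var_\pi(q_j)\le\frac q{n-j+1}.
\end{equation}

Define
\[
m_j:=1-q+q\bar\ell_j\in[\tfrac12,2],\qquad
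y_j:=\begin{cases}q_j\ell_j^\sigma&\text{if $j$ is regular,}\\ q_jm_j&\text{otherwise.}\end{cases}
\]
For each fixed $\sigma_{<j}$, these are $j$-martingales starting at $1$ and $q_j$ respectively. If $j$ is regular then $y_j\le\Gamma qB=\theta/2\le\theta m_j$. So $0\le y_j\le m_j$ in both cases. The \emph{quiet law} is
\begin{equation}\label{eq:quiet}
P^*(\sigma,\tau):=Q(\tau)\prod_{j=1}^ny_j^{\sigma_j}(m_j-y_j)^{1-\sigma_j},\qquad\sigma\in\operatorname{supp}\pi .
\end{equation}
The point of this definition is that the two possible factors for row $j$ add up to $m_j$, which does not depend on $\sigma$. We write $\E^*$ for expectation under $P^*$.

\begin{lemma}[The quiet law hides the clique]\label{lem:quiet}
$P^*$ is a probability measure. Its $\sigma$-marginal is $\pi$, and its $\tau$-marginal is $Q(\tau)\prod_jm_j$. Let $E$ be an event of positive probability determined by $\tau$, and put $H:=\ln(1/P^*(E))$. For every set $\cC$ of values of $\sigma$ and every function $g(\sigma)\ge0$,
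\begin{align}
\KL\big(P^*(\sigma\in\cdot\mid E)\,\|\,\pi\big)&\le\eta H,\label{eq:kl}\\
P^*(\sigma\in\cC\mid E)&\le\big(e^{\eta H}\pi(\cC)\big)^{\delta/(1+\delta)},\label{eq:tail}\\
\E^*[g(\sigma)\mid E]&\le2\,\E_\pi g+\eta H\max g.\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:product}, summing \eqref{eq:quiet} over $\tau$ gives $\prod_jq_j^{\sigma_j}(1-q_j)^{1-\sigma_j}=\pi(\sigma)$. Summing instead over $\sigma_n,\sigma_{n-1},\dots,\sigma_1$, in this order, gives $Q(\tau)\prod_jm_j$. (A value of $\sigma_j$ that leaves the support of $\pi$ has factor zero.)

We now add bits $U_1,\dots,U_n$ to the probability space. Put $\theta_j:=\theta$ if $j$ is regular and $\theta_j:=q_j$ otherwise. Replace the $j$-th factor of \eqref{eq:quiet} by
\[
\begin{cases}
y_j&\text{if }(U_j,\sigma_j)=(1,1),\\
y_j(1-\theta_j)/\theta_j&\text{if }(U_j,\sigma_j)=(1,0),\\
m_j-y_j/\theta_j&\text{if }(U_j,\sigma_j)=(0,0),
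\end{cases}
\]
and by zero if $(U_j,\sigma_j)=(0,1)$. These factors are nonnegative, and summing over $U$ returns \eqref{eq:quiet}.

Given $\tau$, the pairs $(U_j,\sigma_j)$ are generated in order, with conditional probabilities equal to these factors divided by $m_j$. So given $\tau$, $U_{\le j}$ and $\sigma_{<j}$, the bit $\sigma_j$ is $1$ with probability $\theta_jU_j$.

For fixed $(U,\sigma)$, the $j$-th factor is a $j$-martingale. Summing over $\tau$ thus replaces each factor by its initial value. It follows that
\[
P^*(U_j=1\mid U_{<j},\sigma_{<j})=q_j/\theta_j .
\]
This equals $1$ if $j$ is not regular. If $j$ is regular, it is either $0$ or at least $1/n$.

Lemma~\ref{lem:thin} therefore applies with $A=n$, $\vartheta=\theta$ and $t=\delta$. It shows that the density $F$ of $\sigma$ given $E$, with respect to $\pi$, satisfies $\E_\pi F^{1+\delta}\le e^{\delta\eta H}$. Jensen's inequality gives \eqref{eq:kl}, and H\"older's inequality gives \eqref{eq:tail}. For \eqref{eq:mean}, scale $g$ so that $\max g=1$. Then use \eqref{eq:kl}, the variational inequality \eqref{eq:dv}, and $e^g\le1+2g$.
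\end{proof}

\subsection{The quiet law is close to the true law}\label{sec:compare}

Let $P$ be the joint law of $(\sigma,\tau)$ when the protocol runs on $\G(n,\frac12,k)$.

\begin{lemma}[Comparison]\label{lem:compare}
$\TV(P,P^*)=\Ot(n^{-\delta})$.
\end{lemma}
\begin{proof}
We pass through the truncated and the clipped laws
\[
\Ptr(\sigma,\tau):=\pi(\sigma)Q(\tau)\prod_{j\in K}a_j^\sigma,\qquad
\Pcl(\sigma,\tau):=\pi(\sigma)Q(\tau)\prod_{j\in K}\ell_j^\sigma .
\]
By Lemma~\ref{lem:product}, both are probability measures with $\sigma$-marginal $\pi$, and $\Ptr$ describes the protocol run on truncated rows. Lemma~\ref{lem:trunc} gives $\TV(P,\Ptr)=\Ot(n^{-\delta})$.

\textbf{Step 1: Clipping is rare under $P^*$.}

Call a value of $V_j$ \emph{common} if its $P^*$-probability is at least $8^{-b}$. The other values have total probability at most $2^{-b}=n^{-\omega(1)}$. For a common value $v$, the event $E=\{V_j=v\}$ has $H\le3b$, so $\eta H=o(1)$. Combining \eqref{eq:tail} with Lemma~\ref{lem:view} and summing over $j$,
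\begin{equation}\label{eq:noclip}
P^*(\text{some row is clipped})=n^{-\omega(1)}.
\end{equation}

\textbf{Step 2: The divergence splits over the rows.}

Define
\[
\Delta_j:=q(\bar\ell_j-1)-q_j(\ell_j^\sigma-1)=q(\bar\ell_j-\ell_j^\sigma)+(q-q_j)(\ell_j^\sigma-1).
\]
If $j$ is regular then $|\Delta_j|\le\theta$. Fix a regular $\sigma$ and put $e_j:=\Delta_j/(1-q_j)$. This is a $j$-martingale starting at $0$, with $|e_j|\le\frac12$ and $m_j-y_j=(1-q_j)(1+e_j)$. So the conditional laws of $\tau$ given $\sigma$ satisfy
\[
P^*_\sigma(\tau)=\Pcl_\sigma(\tau)\prod_{j\notin K}(1+e_j).
\]
For $j\notin K$, Lemma~\ref{lem:product} gives
\[
\E^*\Big[\frac{e_j}{1+e_j}\,\Big|\,\sigma\Big]
=\E_Q\Big[e_j\prod_{i\in K}\ell_i^\sigma\prod_{i\notin K,\ i\ne j}(1+e_i)\Big]=0 .
\]
Since $\ln(1+e_j)\le e_j=\frac{e_j}{1+e_j}+\frac{e_j^2}{1+e_j}$, we obtain
\begin{equation}\label{eq:split}
\KL(P^*_\sigma\,\|\,\Pcl_\sigma)\le8\sum_{j=1}^n\E^*[\Delta_j^2\mid\sigma].
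\end{equation}

\textbf{Step 3: Each row contributes little.}

Fix $j$ and a common value $v$ of $V_j$. This fixes $w_j$, $\bar\ell_j$ and the set $\cC$ of Lemma~\ref{lem:view}, and makes $\Delta_j$ a function of $\sigma$. Let
\[
g(\sigma):=\Delta_j^2\,\one[\sigma\notin\cC,\ j\text{ regular}].
\]
Where the indicator is $1$, we have $|\bar\ell_j-\ell_j^\sigma|\le2\Gamma w_j$, $|\ell_j^\sigma-1|\le\Gamma w_j$ and $|q-q_j|\le\Gamma q$. Hence $\max g\le9\Gamma^4q^2w_j^2$. By Lemma~\ref{lem:view} and \eqref{eq:qj},
\[
\E_\pi g\le2q^2\Var_\pi(\ell_j^\sigma)+2\Gamma^2w_j^2\Var_\pi(q_j)
=O(\Gamma^2w_j^2)\Big(q^3b+\frac q{n-j+1}\Big).
\]
Apply \eqref{eq:mean} to $E=\{V_j=v\}$, use $q\le\eta$, and average over $v$. By Step 1, uncommon views and clipped rows contribute $n^{-\omega(1)}$. Thus
\[
\E^*\big[\Delta_j^2\,\one[j\text{ regular}]\big]
\le O\big(\E^*w_j^2\big)\Big(\Gamma^4q^2\eta b+\frac{\Gamma^2q}{n-j+1}\Big)+n^{-\omega(1)} .
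\]
By Jensen's inequality, $w_j^2\le\langle(1+\bar\phi_j)^2\rangle_j$. Using $m_j\le2$, Lemma~\ref{lem:product} and \eqref{eq:second},
\[
\E^*w_j^2\le2\,\E_Q\Big[\langle(1+\bar\phi_j)^2\rangle_j\prod_{i\ne j}m_i\Big]=2\mu\big((1+\bar\phi_j)^2\big)\le8L .
\]
Now sum over $j$. Since $nq^2=\lambda\le\ln n$, the bound \eqref{eq:budget} gives
\begin{equation}\label{eq:sum}
\sum_j\E^*\big[\Delta_j^2\,\one[j\text{ regular}]\big]=\Ot(\Gamma^4\eta bL)=\Ot(n^{-3\delta}).
\end{equation}

\textbf{Step 4: Conclusion.}

For regular $\sigma$, apply Pinsker's inequality to \eqref{eq:split}. Average over $\sigma$ using Jensen's inequality and \eqref{eq:sum}. The remaining $\sigma$ have mass at most $1/\Gamma$ by \eqref{eq:qj}. This gives $\TV(P^*,\Pcl)=\Ot(n^{-\delta})$.

By \eqref{eq:noclip}, the $\Pcl$-probability that some row is clipped is then $\Ot(n^{-\delta})$. The measures $\Pcl$ and $\Ptr$ agree on every pair $(\sigma,\tau)$ with no clipped row. So $\TV(\Pcl,\Ptr)=\Ot(n^{-\delta})$, and the triangle inequality finishes the proof.
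\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,\frac12)$. Let $k=\gamma\sqrt{n\ln n}\ge2$, where $\gamma$ may depend on $n$. Run a $(p,s)$ row-access algorithm with $ps\le n^{\alpha(\gamma)-\epsilon}$ on $\G(n,\frac12,k)$.
\begin{enumerate}
\item If the algorithm is deterministic, the joint law of $\sigma$ and its final state is within total variation distance $\Ot(n^{-\epsilon/12})$ of a product law $\pi\otimes\nu$.
\item Whether deterministic or randomized, the algorithm finds a clique vertex with probability $\Ot(n^{-\epsilon/24})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The final state $M$ of the protocol is a function of $\tau$ with at most $2^s$ values. Averaging \eqref{eq:kl} over these values shows that the mutual information of $\sigma$ and $M$ under $P^*$ is at most $\eta s=\Ot(n^{-7\delta})$. By Pinsker's inequality and Lemma~\ref{lem:compare}, the law of $(\sigma,M)$ under $P$ is within $\Ot(n^{-\delta})$ of $\pi\otimes\nu$, where $\nu$ is the law of $M$ under $P^*$. Decoding errors add $n^{-\omega(1)}$. This proves the first part.

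For the second part, fix the random choices of the algorithm. Let it also keep its first output vertex in its state. This takes $O(\log n)$ more bits, so the first part applies with $\epsilon/2$ in place of $\epsilon$. Under a product law, the stored vertex lies in $K$ with probability at most $q$.
\end{proof}

\section{Algorithms}\label{sec:alg}

In this section $5\ln\ln n\le\lambda=O(\ln n)$. Put
\[
R:=\lceil3\log n\rceil,\qquad z:=\lfloor n/\ln n\rfloor,\qquad n_0:=n-2z,\qquad n_1:=n-z .
\]
The first pass finds $R$ clique vertices by the time it has read row $n_1$. The remaining rows and a second pass complete them to $K$. The few integer thresholds below depend only on $n$ and $k$, and we treat them as part of the program. Rows may arrive one entry at a time, since we buffer only the entries that we use.

\subsection{Clique completion in a stream}

Known clique vertices make it easy to recognize the \emph{later} ones. We use the later ones in turn to identify the very first vertices of the clique.

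\begin{lemma}[Completion]\label{lem:completion}
Suppose that the first $n_1$ rows determine a set $S\subseteq[n_1]$ which, with probability $1-o(1)$, consists of $R$ clique vertices. Given $S$, the rest of the pass and one more pass recover $K$ with probability $1-o(1)$, using $O(\ln^4n)$ bits.
\end{lemma}
\begin{proof}
Call a vertex $j>n_1$ \emph{confirmed} if it is adjacent to all of $S$. Let $I:=[\lceil2R/q\rceil]$, and split $I$ into chunks of $\lceil\ln^4n\rceil$ vertices. Assign the first $R$ confirmed vertices to the first chunk, the next $R$ to the second chunk, and so on. Let $S'$ consist of those $i\in I$ that are adjacent to all $R$ vertices assigned to their chunk. Abort if $|S'|$ exceeds $3R$. In the second pass, output $S'$ and every vertex outside $I$ that is adjacent to all of $S'$.

\textbf{Space usage:} We store $S$, $S'$, a few counters, and two bits for each vertex of the current chunk. One is its entry in the current row. The other records whether it was adjacent to all assigned vertices so far.

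\textbf{Correctness:} With probability $1-o(1)$, we have $R\le|K\cap I|\le3R$ and there are $\Omega(\sqrt n/\ln n)$ clique vertices after $n_1$. The chunks need only $O(\sqrt n/\ln^2n)$ of them. Condition on such a $K$.

The rows after $n_1$ are independent of $S$. When $S$ consists of $R$ clique vertices, every clique vertex after $n_1$ is confirmed, and any other is confirmed with probability $2^{-R}\le n^{-3}$. If there is no such mistake, the vertices assigned to each chunk are determined by $K$. A non-clique vertex of $I$ is adjacent to all of those with probability $2^{-R}$. Likewise, a non-clique vertex outside $I$ is adjacent to all of $K\cap I$ with probability at most $2^{-R}$. By a union bound, with probability $1-o(1)$ we have $S'=K\cap I$ and the output is $K$.
\end{proof}

\subsection{Finding a clique subset in one pass}

Let $\gamma_0:=\min(\gamma,\frac12)$ and $\lambda_0:=\gamma_0^2\ln n$. Define
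\begin{gather*}
u_0:=\sqrt{\ln n-8\ln\ln n},\qquad h:=\lceil ne^{-\lambda_0}\ln^3n\rceil,\\
\rho:=he^{-(\sqrt{\lambda_0}+u_0)^2/2},\qquad N:=R+\lceil2\rho+\ln^2n\rceil .
\end{gather*}
Our assumption on $\lambda$ gives $n^{3/4}\le h=o(z)$. Also $e^{-u_0^2/2}=\ln^4n/\sqrt n$ and $u_0\sqrt{\lambda_0}\ge\gamma_0\ln n-4\ln\ln n$. Therefore
\[
\rho=\Ot(n^{\alpha(\gamma_0)}),\qquad N=\Ot(1+n^{\alpha(\gamma)}).
\]

Divide $(n_0,n_1]$ into consecutive \emph{epochs} of $h$ vertices, ignoring any remainder. A vertex $j>n_0$ has the \emph{score}
\[
Z_j:=n_0^{-1/2}\sum_{i\le n_0}X_j(i).
\]
It is a \emph{candidate} if $Z_j\ge\sqrt{\lambda_0}+u_0$, and a \emph{witness} if $Z_j\ge2\sqrt{\lambda_0}$. (Thresholding at twice the signal is familiar from the detection of sparse mixtures \cite{DJ}.)

\begin{quote}
\textbf{Algorithm} \textsc{Test and Forget}.
\begin{enumerate}
\item In each epoch but the last, store the first $N$ candidates.
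\item During the following epoch, count the number $m$ of witnesses. For each stored candidate $v$, compute the sum $T_v$ of $X_j(v)$ over these witnesses $j$.
\item At the end of that epoch, accept $v$ if $T_v>\sqrt{6m\ln n}$, and free its counter. Keep the first $R$ accepted vertices as the set $S$.
\end{enumerate}
\end{quote}

\begin{lemma}[Finding a clique subset]\label{lem:subset}
\textsc{Test and Forget} uses $O(N\log n)$ bits. With probability $1-o(1)$, it accepts exactly those stored candidates that lie in $K$, and there are at least $R$ of them.
\end{lemma}
\begin{proof}
The candidates of at most two epochs are held at once, which gives the space bound.

With probability $1-o(1)$, every epoch contains at least $qh/2$ clique vertices, and $|K\cap[n_0]|\ge k(1-3/\ln n)$. Condition on such a $K$. The scores are then independent, and the score of a clique vertex has mean at least $\sqrt\lambda-O(1/\sqrt{\ln n})$. By Lemma~\ref{lem:tails}, for $t\ge0$ and $0\le u\le\sqrt{\ln n}$,
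\[
\Pr(Z_j\ge t)\le e^{-t^2/2}\quad(j\notin K),\qquad
\Pr\big(Z_j\ge\sqrt{\lambda_0}+u\big)=\Omega\Big(\frac{e^{-u^2/2}}{\sqrt{\ln n}}\Big)\quad(j\in K).
\]

\textbf{Candidates:} The expected number of clique candidates before the last epoch is
\[
\Omega\big(qz\ln^{3.5}n/\sqrt n\big)=\Omega(\ln^{2.5}n).
\]
The expected number of non-clique candidates in one epoch is at most $\rho$. By Chernoff bounds, with probability $1-o(1)$ there are at least $R$ of the former, and every epoch has at most $N-R$ of the latter. Then either all candidates before the last epoch are stored, or some epoch stores $N$ candidates. In both cases at least $R$ clique vertices are stored.

\textbf{Witnesses:} Let $m'$ and $m''$ count the clique and non-clique witnesses of an epoch, so that $m=m'+m''$. By Chernoff bounds, with probability $1-o(1)$ every epoch has
\[
m'=\Omega\big(qhe^{-\lambda_0/2}/\sqrt{\ln n}\big),\qquad m''\le2he^{-2\lambda_0}.
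\]
Here we used that both right-hand sides are at least $n^{1/8}$. It follows that
\[
(m')^2=\Omega\big(q^2he^{\lambda_0}/\ln n\big)\,m''=\Omega(\lambda\ln^2n)\,m''.
\]
Together with $m'\ge n^{1/8}$, this gives $m'>2\sqrt{6m\ln n}$.

\textbf{Tests:} Every candidate $v$ exceeds $n_0$, so the entries $X_j(v)$ are independent of all the scores. If $v\notin K$, then $T_v$ is a sum of $m$ uniform signs. If $v\in K$, it is $m'$ plus a sum of $m''$ uniform signs. By Hoeffding's inequality, each test errs with probability at most $n^{-3}$. There are at most $n$ tests.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k=\gamma\sqrt{n\ln n}$ satisfy $\sqrt{5n\ln\ln n}\le k=O(\sqrt{n\ln n})$, and let $\G(n,\frac12,k)$ be given as a vertex-arrival stream.
\begin{enumerate}
\item A deterministic two-pass algorithm with $\Ot(1+n^{\alpha(\gamma)})$ bits recovers the clique with probability $1-o(1)$.
\item If $\gamma>\frac13$ is constant, a deterministic one-pass algorithm with $O(\log n)$ bits finds a clique vertex with probability $1-o(1)$.
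\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Lemmas~\ref{lem:completion} and~\ref{lem:subset}.

For the second part, run \textsc{Test and Forget} with $N=1$ and output the first accepted vertex. As before, with probability $1-o(1)$ no test errs and some epoch before the last contains a clique candidate. Given $K$, the first such epoch is determined by the clique rows. So it contains a non-clique candidate with probability at most $\rho$. This is $o(1)$, because $\alpha(\gamma_0)<0$. If it contains none, its first candidate is a clique vertex, which is stored and accepted.
\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}

We begin with three standard facts. The first is the variational inequality
\begin{equation}\label{eq:dv}
\E_{\nu'}g\le\KL(\nu'\,\|\,\nu)+\ln\E_\nu e^g ,
\end{equation}
which holds for all probability measures $\nu,\nu'$ on a finite set.

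\begin{lemma}[Tail bounds \cite{Hoe}, {\cite[Chapter VII]{Fel}}]\label{lem:tails}
Let $Y$ be a sum of $m$ independent uniform signs. Then $\Pr(Y\ge u\sqrt m)\le e^{-u^2/2}$ for all $u\ge0$. If $0\le u=O(\sqrt{\ln m})$, then also $\Pr(Y\ge u\sqrt m)=\Omega(e^{-u^2/2}/\sqrt{\ln m})$. The Chernoff and Hoeffding bounds for binomial variables hold for hypergeometric variables as well.
\end{lemma}

The next lemma holds because the Bernoulli--Laplace chain on $k$-subsets of $[n]$ has spectral gap $\frac n{k(n-k)}\ge\frac1k$.

\begin{lemma}[Poincar\'e inequality \cite{DS}]\label{lem:poincare}
Let $J$ be a uniform $(k-1)$-subset of $[n]$, and let $u,u'$ be distinct uniform elements outside $J$. Every real function $f$ on $k$-subsets satisfies
\[
\Var_\pi(f)\le\tfrac k2\,\E\big(f(J\cup\{u\})-f(J\cup\{u'\})\big)^2 .
\]
\end{lemma}

We now show that truncation rarely changes the input. This is the step that dictates the value of $W$.

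\begin{lemma}[Truncation]\label{lem:trunc}
In the setting of Section~\ref{sec:lower}, the probability that $X_j\notin D_j$ for some $j\in K$ is $\Ot(n^{-\delta})$.
\end{lemma}
\begin{proof}
Except with probability $n^{-\omega(1)}$, every $j$ satisfies $|K\cap[j-1]|\le q(j-1)+\sqrt k\ln n$. The uniform signs of a given row sum to more than $(1+\delta)\sqrt{n\ln n}$ with probability at most $n^{-1/2-\delta}$. Taking a union bound over the $k$ clique rows costs $\Ot(n^{-\delta})$.

Outside these events, use $\ln(1+y)\le y-y^2/2+y^3/3$. For $j\in K$ it gives
\begin{align*}
\ln\bar\phi_j(X_j)&\le q\sum_{i<j}X_j(i)-\frac{q^2(j-1)}2+o(1)\\
&\le\frac{q^2n}2+(1+\delta)q\sqrt{n\ln n}+o(1)
=\Big(\frac{\gamma^2}2+\gamma+\gamma\delta\Big)\ln n+o(1).
\end{align*}
This is less than $\ln W$, because $\gamma<\frac13$.
\end{proof}

Finally we prove the thinning inequality used in Lemmas~\ref{lem:moments} and~\ref{lem:quiet}.

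\begin{lemma}[Thinning]\label{lem:thin}
Let $U_1,\sigma_1,\dots,U_n,\sigma_n$ be random bits on a finite probability space with measure $\mathbb P$, and let $E$ be an event of positive probability. Suppose that there are functions $c_j,\theta_j$ of $\sigma_{<j}$ such that
\begin{gather*}
\mathbb P(U_j=1\mid U_{<j},\sigma_{<j})=c_j,\\
\mathbb P(\sigma_j=1\mid U_{\le j},\sigma_{<j})=\mathbb P(\sigma_j=1\mid U_{\le j},\sigma_{<j},E)=\theta_jU_j .
\end{gather*}
Let $A\ge2$ and $\vartheta\le\frac12$. Suppose that whenever $c_j\notin\{0,1\}$, we have $c_j\ge1/A$ and $0<\theta_j\le\vartheta$. Let $t>0$ be such that
\[
\kappa:=(1+2t)A^{2t}\vartheta\le\frac1{2t}.
\]
Let $\nu$ be the law of $\sigma$, and let $F$ be the density with respect to $\nu$ of the law of $\sigma$ given $E$. Then
\[
\E_\nu F^{1+t}\le\mathbb P(E)^{-t\kappa}.
\]
\end{lemma}
\begin{proof}
Write $d(x\|y):=\KL(\Bern(x)\,\|\,\Bern(y))$.

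\textbf{Step 1: One coordinate.} Let $u,x\in[0,1]$, with $u=c_j$ if $c_j\in\{0,1\}$. We claim that
\begin{equation}\label{eq:onestep}
d(ux\,\|\,c_j\theta_j)\le\Big(1+\frac1{2t}\Big)u\,d(x\,\|\,\theta_j)+\kappa\,d(u\,\|\,c_j).
\end{equation}
Joint convexity of $d$ gives
\begin{equation}\label{eq:convex}
d(ux\,\|\,u\theta_j)\le u\,d(x\,\|\,\theta_j),\qquad d(u\theta_j\,\|\,c_j\theta_j)\le\theta_j\,d(u\,\|\,c_j).
\end{equation}
The first of these settles the case $c_j\in\{0,1\}$.

In the other case, let $Y$ be the density of $\Bern(u\theta_j)$ with respect to $\Bern(c_j\theta_j)$. Its two values are at most $1/c_j$ and $1/(1-\vartheta)$, so $0\le Y\le A$. For $0\le y\le A$,
\[
y^{1+2t}-1-(1+2t)(y-1)\le2t(1+2t)A^{2t}\,(y\ln y-y+1).
\]
Indeed, both sides and their first derivatives vanish at $y=1$, and the second derivatives satisfy the inequality. Taking expectations under $\Bern(c_j\theta_j)$,
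\[
\ln\E\,Y^{1+2t}\le\E\,Y^{1+2t}-1\le2t(1+2t)A^{2t}\,d(u\theta_j\,\|\,c_j\theta_j).
\]
Apply \eqref{eq:dv} to the measures $\Bern(ux)$ and $\Bern(u\theta_j)$ and the function $2t\ln Y$. This gives
\begin{align*}
d(ux\,\|\,c_j\theta_j)&=d(ux\,\|\,u\theta_j)+\E_{\Bern(ux)}\ln Y\\
&\le\Big(1+\frac1{2t}\Big)d(ux\,\|\,u\theta_j)+(1+2t)A^{2t}\,d(u\theta_j\,\|\,c_j\theta_j).
\end{align*}
Now \eqref{eq:onestep} follows from \eqref{eq:convex}.

\textbf{Step 2: The chain rule.} Let $\mathbb P_E:=\mathbb P(\cdot\mid E)$. Let $\mathbb P'$ be any probability measure that is absolutely continuous with respect to $\mathbb P_E$. Write $\E'$ for its expectation and $\nu'$ for its $\sigma$-marginal. Put
\[
u_j:=\mathbb P'(U_j=1\mid U_{<j},\sigma_{<j}),\qquad x_j:=\mathbb P'(\sigma_j=1\mid U_{<j},\sigma_{<j},U_j=1).
\]
Since $c_j\theta_j$ depends only on $\sigma_{<j}$, the chain rule and convexity give
\[
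\KL(\nu'\,\|\,\nu)\le\sum_j\E'd(u_jx_j\,\|\,c_j\theta_j).
\]
The chain rule for the sequence $U_1,\sigma_1,U_2,\sigma_2,\dots$ and the two hypotheses give
\begin{align*}
\sum_j\E'\big[u_j\,d(x_j\,\|\,\theta_j)\big]&\le\KL(\mathbb P'\,\|\,\mathbb P_E),\\
\sum_j\E'd(u_j\,\|\,c_j)&\le\KL(\mathbb P'\,\|\,\mathbb P)=\KL(\mathbb P'\,\|\,\mathbb P_E)+\ln\frac1{\mathbb P(E)} .
\end{align*}
Combining these with \eqref{eq:onestep} and $\kappa\le\frac1{2t}$,
\begin{equation}\label{eq:chain}
\KL(\nu'\,\|\,\nu)\le\Big(1+\frac1t\Big)\KL(\mathbb P'\,\|\,\mathbb P_E)+\kappa\ln\frac1{\mathbb P(E)} .
\end{equation}

\textbf{Step 3: Tilting.} Let $Z:=\E_\nu F^{1+t}$, and let $\mathbb P'$ have density $F(\sigma)^t/Z$ with respect to $\mathbb P_E$. Then
\[
\KL(\nu'\,\|\,\nu)=(1+t)\,\E'\ln F-\ln Z,\qquad\KL(\mathbb P'\,\|\,\mathbb P_E)=t\,\E'\ln F-\ln Z .
\]
When these are substituted into \eqref{eq:chain}, the terms with $\E'\ln F$ cancel. What remains is $\frac1t\ln Z\le\kappa\ln(1/\mathbb P(E))$, as required.
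\end{proof}

\end{document}
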